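# Class and Part Hierarchies Capture Every Compilable Equality-Free Clausal Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Tractable Markov Logic (TML) obtains efficient inference by organizing a domain into classes and parts. We prove that, for hard clausal knowledge, decomposable circuits have no other way to do so. Let $T$ be any set of universally quantified clauses without function symbols or equality. It may be infinite, have hidden predicates, and use any arity. Then one of two things happens. Either its models on all large domains are generated by one finite hierarchy of classes and parts, and form the support of a sum-product network of linear size. Or every sum-product network with that support, and every DNNF for it, has size $2^{\Omega(n)}$ on $n$ objects. No complexity assumption is used. Each vocabulary has only finitely many theories of the first kind, up to equivalence on large domains. For finite theories without hidden predicates, the classification is decidable, and the lower bound survives when the clauses are softened and probabilities need only be correct within a factor $2^{cn}$, for a small $c>0$. For such theories we also prove a polynomial-versus-exponential dichotomy when equality is allowed and all arities are at most two.

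## Introduction

Anyone who designs a tractable language must ask whether its restrictions were necessary. Domingos and Webb (2012) made first-order probabilistic inference tractable by requiring that each object choose a class, and that the class divide the object into independent parts. They showed that the resulting language, TML, can encode junction trees, non-recursive grammars and sum-product networks (SPNs), and they listed general tractability results for first-order probabilistic logics as a direction for future work.

Their encodings leave a basic question open. Knowledge is usually written as first-order clauses, with no hierarchy in sight. Which sets of clauses can a compact model of this kind enforce? A ground circuit has far more freedom than a first-order hierarchy. It can change with the domain size, treat interchangeable objects differently, have unbounded depth, and divide the atoms in ways that have no logical description. One might expect this freedom to make many more theories tractable.

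Earlier answers cover restricted circuits or particular formulas. Jha and Suciu (2013) characterized the unions of conjunctive queries that have small ordered decision diagrams, and Bova and Szeider (2017) extended the lower bound to deterministic structured circuits. Beame et al. (2017) proved lower bounds against decision-DNNFs for a family of queries, and a recent preprint (arXiv:2612.18629) treats deterministic DNNFs for conjunctive queries without self-joins. For unrestricted DNNFs, Amarilli et al. (2020) give treewidth lower bounds for monotone CNFs of bounded arity and degree, and Meng et al. (2026) exhibit a two-variable sentence that requires size $2^{\Omega(n)}$. A separate line of work classifies the time complexity of weighted model counting, for monotone clauses (Dalvi and Suciu 2012) and for a two-variable fragment with negation (Gribkoff, Van den Broeck, and Suciu 2014).

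In this paper we answer the question for all equality-free clausal theories and all decomposable circuits with nonnegative weights. The extra freedom gains nothing. If a theory has circuits of size $2^{o(n)}$, even for just infinitely many domain sizes $n$, then it is equivalent on large domains to a fixed hierarchy of classes and parts. The depth of this hierarchy is at most the arity of the vocabulary, and its circuit is linear in the number of ground atoms. The result concerns which worlds are possible, so its negative side applies whatever probabilities we give those worlds.

After some background, we define class-part theories and show that they have small circuits. We then prove the converse and derive its consequences for Markov logic. Finally, we treat equality for binary vocabularies and discuss what remains open.

## Background

A *vocabulary* is a finite set of predicates, of arity at most $r$. Nullary predicates are allowed. A *world* on a finite domain $V$ assigns a truth value to each ground atom. Its *restriction* $x|U$ to $U\subseteq V$ keeps the atoms whose arguments all lie in $U$, including the nullary ones. We call domain elements *points*.

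A *clausal theory* is a finite or infinite set of universally quantified clauses without function symbols or constants. (Finitely many constants can be absorbed into the predicates in the usual way.) Equality is excluded unless we say otherwise. A theory may also use *hidden* predicates outside the vocabulary. Its *models* are then the worlds that can be extended to the hidden predicates so as to satisfy all the clauses.

We assume that the arguments of each ground atom are distinct. This only renames atoms: for example, $\mathtt{R}(a,a)$ becomes an atom of a new unary predicate.

A *family* $\mathcal K$ is a set of worlds on nonempty finite domains that is closed under renaming points and under restriction to nonempty subsets. We write $\mathcal K_n$ for its members on $[n]=\{1,\dots,n\}$. A family is *replicable* if the following holds for every member $x$ on $V$, every proper subset $K\subset V$ (possibly empty), and every $m\ge1$. There is a member on a disjoint union $K\cup V_1\cup\dots\cup V_m$ whose restriction to each $K\cup V_i$ is a copy of $x$, by a bijection that fixes $K$. We call this *replicating over $K$*.

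The models of a clausal theory form a replicable family. To replicate, map each new point to the point it copies, and give each atom, hidden or not, the value of its image. Every ground clause maps to a ground clause, so it remains true. This is our only use of the absence of equality.

An *SPN* (Poon and Domingos 2011) is a rooted acyclic circuit of products and positively weighted sums, with indicators of literals at the leaves. The *scope* of a node is the set of atoms below it. The children of a sum have equal scopes, the children of a product have disjoint scopes, and the scope of the root contains every atom. The *size* is the number of edges, and the *support* is the set of worlds with positive value. We also allow the zero function as a trivial SPN.

Reading sums as disjunctions and products as conjunctions gives a circuit in decomposable negation normal form, or DNNF (Darwiche 2001). Conversely, a DNNF becomes an SPN with the same support at a cost of a factor linear in the number of atoms. Our exponential lower bounds therefore apply to DNNFs too. They also apply to the sum-product expansions of TML knowledge bases. These satisfy the weaker condition of consistency, which saves at most a polynomial amount of size (Peharz et al. 2015).

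A *cut* is a set $A$ of atoms. The *splice* of worlds $x$ and $y$ along $A$ agrees with $x$ on $A$ and with $y$ elsewhere. A *rectangle* with cut $A$ is a set of worlds closed under splicing along $A$. Fixing the values of some atoms, or projecting some atoms away, takes rectangles to rectangles. Given a set $O$ of atoms, a cut or its rectangle is *$O$-balanced* if $|O|/3\le|A\cap O|\le2|O|/3$. The following lemma is standard (Martens and Medabalimi 2014; Bova et al. 2016).

**Lemma 1** *Let $|O|\ge2$. An SPN of size $s$ computes a sum of at most $2s+1$ terms $gh$, where $g,h\ge0$, $g$ depends only on an $O$-balanced cut, and $h$ depends only on its complement. The cut may vary from term to term.*

*Proof.* Make all products binary, which leaves at most $2s+1$ nodes. Expand the SPN as a sum over parse trees, each of which selects one child at every sum it reaches. In each tree, walk down from the root. At a product, follow the child whose scope contains more of $O$, breaking ties in a fixed way. Stop at the first node $v$ whose scope contains at most $2|O|/3$ atoms of $O$. That scope is $O$-balanced. The walk does not depend on the choices made below $v$. Hence the trees that stop at $v$ sum to the value of $v$ times a nonnegative function of the remaining atoms. □

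## Class-Part Theories

In a clausal theory the parts are not declared in advance, so we must say what they can be. A *rooting* assigns to each predicate of positive arity a nonempty set of its argument positions. The *root* of an atom is the set of points in those positions. For a nonempty set $S$ of points, *part $S$* of a world consists of the atoms with root $S$, together with their values. The parts partition the non-nullary atoms. For a binary predicate, the three possible rootings divide its table into rows, into columns, or into unordered pairs.

A part is itself a world. Let $S=\{s_1<\dots<s_t\}$, in a fixed order of the domain. For each predicate with $t$ root positions, and each way of placing $s_1,\dots,s_t$ in those positions, introduce a new predicate on the remaining positions. This defines a vocabulary $\sigma_t$ of arity at most $r-t$, and part $S$ is a world over $\sigma_t$ on $V\setminus S$.

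We define class-part theories by induction on $r$. A *class-part theory* is a set of *classes*, and a class consists of:

1. a truth value for each nullary atom;
2. a rooting;
3. for each $t=1,\dots,r$, a class-part theory $\Theta_t$ over $\sigma_t$, with arity bound $r-t$.

A world satisfies a class if its nullary atoms have the specified values and, for each $t$ and each $t$-point set $S$, part $S$ satisfies $\Theta_t$. It satisfies the theory if it satisfies some class. By induction, each vocabulary has only finitely many class-part theories.

Table 1 compares these constructs with those of TML. As in the TML encoding of SPNs, different classes may reach the same atom through different parts. The class label is latent, so one world may satisfy several classes.

| Construct | Logical form | TML counterpart | SPN node |
|---|---|---|---|
| Choice of class | Disjunction | Subclass rule | Sum |
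| Parts of size $t$ | Conjunction over $t$-point sets | Subpart rule with multiplicity $\binom nt$ | Product |
| Value of a nullary atom | Literal | Hard relation rule | Leaf |

Table 1: The constructs of class-part theories.

For example, consider these clauses, taken from Gribkoff, Van den Broeck, and Suciu (2014):

$$\mathtt{Follows(x,y)}\Rightarrow\mathtt{Tweets(x)},\qquad \mathtt{Leader(y)}\Rightarrow\mathtt{Follows(x,y)}.$$

The first clause ties each `Follows` atom to its row, and the second ties it to its column. Nevertheless, the models form a class-part theory with two classes. In one there are no leaders, and the parts are rows. In the other everyone tweets, and the parts are columns. Within a row, for instance, we choose a value for `Tweets`, and the entries then become independent subparts.

Root positions generalize the separator variables of Dalvi and Suciu (2012). Conjunctions over independent parts also appear in the first-order circuits of Van den Broeck et al. (2011).

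## Tractability

We first record that class-part theories have small circuits.

**Theorem 1** *For a fixed class-part theory of arity at most $r$, the worlds on $[n]$ that satisfy it are the support of an SPN of size $O(n^r)$.*

*Proof.* Use a sum with one child per class. The child is the product of the specified nullary literals and of one recursively constructed SPN for each part. Omit classes that cannot be satisfied, and factors that have no atoms. The scopes in each product partition the atoms, so this is an SPN, and its support is as required. By induction, a part of size $t$ needs $O(n^{r-t})$ edges, and there are $\binom nt$ such parts. □

## Expressiveness

We now show that these are the only clausal theories with small circuits.

**Theorem 2** *Let $T$ be an equality-free clausal theory, possibly infinite and possibly with hidden predicates, over a vocabulary of arity at most $r$. Exactly one of the following holds.*

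1. *Some class-part theory has the same models as $T$ on $[n]$ for every $n>r$. These models are the support of an SPN of size $O(n^r)$.*
2. *There is a $c>0$ such that, for all sufficiently large $n$, every SPN whose support is the set of models of $T$ on $[n]$ has size at least $2^{cn}$.*

*The same dichotomy holds for every replicable family.*

The proof recovers the hierarchy one level at a time. The classes will be the maximal sets of worlds that can coexist in a model. A small circuit forces each such set to be a Cartesian product, and symmetry forces its factors to lie within parts. We then repeat the argument inside a part.

To carry out this induction, we replace circuit size by a property that parts inherit. A world $x$ is *$(q,m)$-flawed* for $\mathcal K$ if its domain contains pairwise disjoint nonempty sets $K,Q_1,\dots,Q_m$, each of at most $q$ points, such that

$$x|K\in\mathcal K\qquad\text{and}\qquad x|(K\cup Q_i)\notin\mathcal K\ \text{ for every } i.$$

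We call $K$ the *core* and the $Q_i$ the *petals*. Members of $\mathcal K$ are never flawed.

A family $\mathcal K$ is *coverable* if, for every $q$ and every $\varepsilon>0$, there are arbitrarily large $n$ with the following property. For every set $O$ of at least two atoms on $[n]$, $\mathcal K_n$ is contained in a union of at most $2^{\varepsilon n}$ $O$-balanced rectangles, none of which contains a $(q,\lceil\varepsilon n\rceil)$-flawed world.

The supports of the terms in Lemma 1 are rectangles. Therefore a family that is not coverable satisfies the lower bound in Theorem 2. Our task is to show that every coverable, replicable family is given by a class-part theory.

We begin with the classes. A world *packs* a list of worlds if it contains copies of them, as restrictions, on pairwise disjoint sets of points. A subset of $\mathcal K$ is *compatible* if every finite list of its members, with repetitions allowed, is packed by some member of $\mathcal K$. A *component* is a maximal nonempty compatible subset. By Zorn's lemma, every nonempty compatible set lies in a component. Components are a variant of the ages of relational structures studied by Fraïssé (2000).

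**Lemma 2** *Let $\mathcal P$ be a component of a family $\mathcal K$.*

*(a) $\mathcal P$ is a family, and its members agree on the nullary atoms.*

*(b) Every finite list of members of $\mathcal P$ is packed by a member of $\mathcal P$.*

*(c) For every $q$ there are $F\in\mathcal P$ and $b\ge1$ such that no member of $\mathcal K$ packs $F$ together with $b$ worlds that lie outside $\mathcal P$ and have at most $q$ points each.*

*(d) If $\mathcal K$ is replicable, we can take $b=1$ in (c), and $\mathcal P$ is replicable.*

*Proof.* Adding copies and restrictions of members preserves compatibility, so $\mathcal P$ is a family by maximality. Worlds packed together agree on the nullary atoms. This proves (a).

We next prove (c) with a list in place of $F$. Up to renaming, finitely many $W\in\mathcal K\setminus\mathcal P$ have at most $q$ points. For each of them, maximality gives a list $L_W$ from $\mathcal P$ and a number $m_W$ such that no member of $\mathcal K$ packs $L_W$ together with $m_W$ copies of $W$. Let $L$ be a nonempty list from $\mathcal P$ containing all the $L_W$, and let $b=1+\sum_W m_W$. By the pigeonhole principle, no member of $\mathcal K$ packs $L$ together with $b$ worlds outside $\mathcal P$ of at most $q$ points.

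For (b), let $L'$ be a list from $\mathcal P$ with $q$ points in total, and take $L$ and $b$ for this $q$. Some member of $\mathcal K$ packs $L$ and $b$ copies of $L'$. Restricting it to the points of each copy of $L'$ gives $b$ worlds, and at least one of them is in $\mathcal P$. This proves (b). Taking $F\in\mathcal P$ to pack $L$ now proves (c).

Suppose $\mathcal K$ is replicable. If a member packs $F$ and one world $W\notin\mathcal P$ of at most $q$ points, replicate it over all the points outside $W$. The result packs $L_W$ and $m_W$ copies of $W$, which is impossible. So $b=1$ suffices.

Finally, to replicate $x\in\mathcal P$ over $K$, let $q$ be the number of points in the desired world and take $F$ for this $q$. Pack $F$ and $x$, discard any other points, and replicate in $\mathcal K$ over $K$ and the points of $F$. By (c) with $b=1$, deleting $F$ leaves a member of $\mathcal P$. □

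We will often use (a) and (b) in the following form: members of $\mathcal P$ prescribed on disjoint subsets of a finite domain can be completed to a member of $\mathcal P$ on that domain. To see this, add a one-point member for each uncovered point, pack, restrict and rename.

Call a cut *valid* for $\mathcal P_q$ if $\mathcal P_q$ is a rectangle with that cut. The next lemma is the key step. It turns a cover by many rectangles on a large domain into one exact factorization on a small domain.

**Lemma 3** *Let $\mathcal P$ be a component of a coverable family $\mathcal K$, let $\mathtt R$ have arity $j\ge1$, and let $q\ge2j$. Some valid cut for $\mathcal P_q$ separates two $\mathtt R$-atoms.*

*Proof.* Suppose not. Take $F$ and $b$ from Lemma 2(c) for this $q$, and let $F$ have $f$ points. Apply coverability with the parameter $q'=\max(f,bq)$ and a small $\varepsilon$ to be chosen below, obtaining a large $n$.

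Reserve $f$ points of $[n]$ for $F$. Let $O$ be the set of $\mathtt R$-atoms on the other $N=n-f$ points. Fix a cover of $\mathcal K_n$ by $s\le2^{\varepsilon n}$ rectangles as in the definition, and assign each member of $\mathcal K_n$ to one rectangle containing it. Put

$$m=\left\lfloor\frac{N}{12jq}\right\rfloor,\qquad p=\frac1{16\,|\mathcal P_q|^2}.$$

Choose disjoint $q$-tuples $Q_1,\dots,Q_m$ of distinct unreserved points uniformly at random. Independently choose $W_1,\dots,W_m,W'_1,\dots,W'_m$ uniformly from $\mathcal P_q$. Let $X\in\mathcal P_n$ have $F$ on the reserved points and $W_i$ on each $Q_i$, with the completion chosen by a fixed rule. Define $X'$ from the $W'_i$ by the same rule.

Given the tuples, $X$ and $X'$ are independent and identically distributed. They are therefore assigned to the same rectangle with probability at least $1/s$. Hence some fixed rectangle $Z$ of the cover satisfies

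$$\Pr[X\in Z\text{ and }X'\in Z]\ge s^{-2}.$$

Let $A$ be the cut of $Z$, and let $Y$ be the splice of $X$ and $X'$ along $A$. Then

$$\Pr[Y\in Z]\ge2^{-2\varepsilon n}.\tag{1}$$

We now analyze $Y$ without conditioning on $Z$. Call $i$ a *success* if $Y|Q_i\notin\mathcal P$. Reveal the triples $(Q_i,W_i,W'_i)$ in order. At any time at most $mq$ points have been used, and the atoms that meet them make up at most a fraction $jmq/N\le1/12$ of $O$.

Since $A$ is $O$-balanced, the $\mathtt R$-atom on the first $j$ entries of $Q_i$ lies in $A$ with conditional probability at least $1/3-1/12=1/4$. Likewise, the $\mathtt R$-atom on the next $j$ entries lies outside $A$ with conditional probability at least $1/4$. When both events occur, the cut that $A$ induces on $Q_i$ is not valid, by our supposition. Some pair of members of $\mathcal P_q$ then has a splice outside $\mathcal P_q$, and $(W_i,W'_i)$ is that pair with probability $|\mathcal P_q|^{-2}$.

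Thus each $i$ succeeds with probability at least $p$, whatever happened earlier. By the Chernoff bound, there are at least $pm/2$ successes, except with probability at most $e^{-pm/8}$.

Suppose there are that many. Group the successful tuples into $\lfloor pm/2b\rfloor$ petals of $b$ tuples each, and take the reserved points as the core. On the core, $Y$ equals $F\in\mathcal K$. On the core together with any petal, $Y$ is outside $\mathcal K$ by Lemma 2(c). So $Y$ is $(q',\lfloor pm/2b\rfloor)$-flawed.

The constants $p$ and $b$ do not depend on $\varepsilon$, and $m\ge n/(24jq)$ for large $n$. We can therefore choose $\varepsilon$ so that, for all large $n$,

$$\lceil\varepsilon n\rceil\le\lfloor pm/2b\rfloor\qquad\text{and}\qquad e^{-pm/8}<2^{-2\varepsilon n}.$$

As $Z$ contains no $(q',\lceil\varepsilon n\rceil)$-flawed world, $\Pr[Y\in Z]\le e^{-pm/8}$. This contradicts (1). □

The cuts given by Lemma 3 are arbitrary sets of atoms. Symmetry turns them into parts. The argument uses the idea of a least support, familiar from the study of symmetric computation (e.g., Blass, Gurevich, and Shelah 1999).

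**Lemma 4** *For every component $\mathcal P$ of a coverable family there is a rooting with the following property. For every $n$, a world is in $\mathcal P_n$ if and only if it has the nullary values of $\mathcal P$ and, for every $S$, its part $S$ is part $S$ of some member of $\mathcal P_n$.*

*Proof.* The valid cuts for $\mathcal P_q$ are closed under complement. They are also closed under intersection: splicing $x$ and $y$ along $A$, and then splicing the result and $y$ along $B$, gives the splice of $x$ and $y$ along $A\cap B$. Say that two atoms are *linked at $q$* if no valid cut for $\mathcal P_q$ separates them. This is an equivalence relation, and the valid cuts are exactly the unions of its equivalence classes.

By Lemma 2, $\mathcal P_q$ is the projection of $\mathcal P_{q+1}$. A valid cut for $\mathcal P_{q+1}$ therefore restricts to a valid cut for $\mathcal P_q$, and so atoms linked at $q$ are linked at $q+1$. For atoms on the positive integers, write $\alpha\sim\beta$ if they are linked at all sufficiently large $q$. This equivalence relation is invariant under permutations of finitely many points.

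For a predicate $\mathtt R$ of arity $j\ge1$, the $\mathtt R$-atoms are not all equivalent. Otherwise the finitely many $\mathtt R$-atoms on $[2j]$ would all be linked at some $q\ge 2j$. By symmetry, so would every pair of $\mathtt R$-atoms on $[q]$, contradicting Lemma 3.

Define the root of $\alpha$ to be the set of its arguments $a$ such that replacing $a$ by a fresh point gives an atom not equivalent to $\alpha$. By symmetry, the choice of fresh point is irrelevant, and the root occupies a set of positions that depends only on the predicate. This set is nonempty. Indeed, any two $\mathtt R$-atoms are joined by a sequence of such replacements, so an empty set would make them all equivalent. We have thus defined a rooting.

Equivalent atoms have equal roots. Suppose that $\alpha\sim\beta$ and that $a$ is not in the root of $\beta$. Let $\tau$ exchange $a$ with a point that occurs in neither atom. Then $\tau\beta\sim\beta$, whether or not $a$ occurs in $\beta$. Hence $\tau\alpha\sim\tau\beta\sim\beta\sim\alpha$, so $a$ is not in the root of $\alpha$.

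It follows that the atoms of each part form a valid cut for $\mathcal P_n$. Starting from any member, we can therefore replace its parts one at a time by the corresponding parts of other members. This proves one direction of the lemma, and the other is immediate. □

Fix a component $\mathcal P$ and its rooting. Let $\mathcal B_t$ be the set of worlds over $\sigma_t$, on nonempty domains, that occur as a part $S$ with $|S|=t$ in some member of $\mathcal P$. Since $\mathcal P$ is closed under renaming, neither the choice of $S$ nor its ordering matters.

**Lemma 5** *If $\mathcal K$ is replicable and coverable, then each $\mathcal B_t$ is a replicable, coverable family.*

*Proof.* Closure under renaming and restriction is inherited from $\mathcal P$. To replicate a part over $K$, replicate a member of $\mathcal P$ containing it over $S\cup K$, using Lemma 2(d).

For coverability, fix $q$ and $\varepsilon$. Take $F$ from Lemma 2(c) for worlds of at most $t+2q$ points, with $b=1$, and let it have $f$ points. Put $q'=f+t+q$ and $\delta=\min(\varepsilon/2,\,1/(4f))$. Apply the coverability of $\mathcal K$ with $q'$ and $\delta$, obtaining a large $n$, and let $a=\lceil\delta n\rceil$.

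Partition $[n]$ into a set $S$ of $t$ points, sets $F_1,\dots,F_a$ of $f$ points each, and a remainder $V$. For large $n$ we have $|V|\ge n/2$. Fix $G\in\mathcal P_n$ with a copy of $F$ on each $F_l$. Identify the $\sigma_t$-atoms on $V$ with the atoms of part $S$ whose other arguments lie in $V$.

Let $O$ be a set of at least two of these atoms, and take the corresponding cover of $\mathcal K_n$. In each rectangle, keep only the worlds that agree with $G$ outside part $S$, and project them to the $\sigma_t$-atoms on $V$. This gives at most $2^{\delta n}\le2^{\varepsilon|V|}$ $O$-balanced rectangles.

These rectangles cover the members of $\mathcal B_t$ on $V$. Each such member comes from a member of $\mathcal P$ on $S\cup V$. Complete the latter to $[n]$, and splice its part $S$ into $G$. By Lemma 4, the result is in $\mathcal P_n\subseteq\mathcal K_n$.

It remains to exclude flawed worlds. Suppose that a retained world $x$ has a projection that is $(q,\lceil\varepsilon|V|\rceil)$-flawed for $\mathcal B_t$. Let $K$ be the core and $Q_i$ the petals, of which there are at least $a$. Then:

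- $x|(S\cup K)\in\mathcal P$ by Lemma 4, since its part $S$ is in $\mathcal B_t$ and everything else agrees with $G$;
- $x|(S\cup K\cup Q_i)\notin\mathcal P$, since its part $S$ is not in $\mathcal B_t$;
- $x|F_l$ is a copy of $F$, since it contains no atom of part $S$.

If $x|(S\cup K\cup F_l)\notin\mathcal K$ for every $l$, then $x$ is $(q',a)$-flawed for $\mathcal K$, with core $S\cup K$ and petals $F_l$. Otherwise, take as the core a set $S\cup K\cup F_l$ on which $x$ is in $\mathcal K$. Adding any $Q_i$ gives a world that packs $F$ together with a world outside $\mathcal P$ of at most $t+2q$ points. By the choice of $F$, that world is outside $\mathcal K$. So $x$ is again $(q',a)$-flawed. Both cases contradict the choice of the cover. □

*Proof of Theorem 2.* We show by induction on $r$ that a replicable, coverable family $\mathcal K$ agrees with a class-part theory on all domains of more than $r$ points.

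Replicating over the empty set shows that each member of $\mathcal K$ forms a compatible set by itself. So $\mathcal K$ is the union of its components. Let $\mathcal P$ be one of them, with the rooting of Lemma 4. By Lemma 5 and the induction hypothesis, each $\mathcal B_t$ with $1\le t\le r$ agrees with a class-part theory $\Theta_t$ on domains of more than $r-t$ points. (When $r=0$ there are no parts, and no hypothesis is needed.)

By Lemma 4, for $n>r$ the set $\mathcal P_n$ is exactly the set of worlds that satisfy the class formed by the nullary values of $\mathcal P$, its rooting, and the $\Theta_t$. Only finitely many classes exist over the vocabulary. Those that arise from components form the required theory.

Thus a coverable family satisfies the first alternative, with the size bound supplied by Theorem 1. A family that is not coverable satisfies the second, by Lemma 1. The two size bounds exclude each other. □

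Since there are finitely many class-part theories, adding variables, hidden predicates or recursive rules can never take us beyond a fixed finite list of compilable theories. The list also makes the classification effective.

**Corollary 1** *Over a fixed vocabulary, only finitely many equality-free clausal theories, up to equivalence on domains of more than $r$ points, have SPNs of size $2^{o(n)}$. Given a finite equality-free theory without hidden predicates, one can decide which case of Theorem 2 holds, and in the first case compute the class-part theory.*

*Proof.* The first claim is immediate. For the second, note that satisfaction of a class-part theory is preserved under restriction. Also, its failure is witnessed by a computably bounded number of points. For each class that fails in some part, take the root of that part and, recursively, a witness within it. The theory $T$ has the same two properties.

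If $k$ bounds the sizes of both kinds of witness, any disagreement on more than $r$ points restricts to one on between $r+1$ and $\max(k,r+1)$ points. We can check each of the finitely many class-part theories on these domains. □

One might hope to escape the lower bound by making the clauses soft and accepting approximate probabilities. In a Markov logic network (Domingos and Lowd 2009), the probability $P(x)$ is proportional to $W(x)=\exp(-\sum_i w_iv_i(x))$, where $w_i$ is the weight of clause $i$ and $v_i(x)$ is its number of false groundings. The next theorem shows that even exponentially large relative errors do not help.

**Theorem 3** *Let $T$ be a finite theory without hidden predicates whose family of models is not coverable. In particular, $T$ may be any such equality-free theory in the second case of Theorem 2. Fix a positive weight for each clause. There is a $c>0$ such that, for all sufficiently large $n$, every SPN $Q$ satisfying*

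$$2^{-cn}P(x)\le Q(x)\le2^{cn}P(x)\quad\text{for every world }x\text{ on }[n]$$

*has size at least $2^{cn}$.*

*Proof.* Let $q$ and $\varepsilon$ witness that the family is not coverable, and let $w$ be the smallest weight. Suppose $Q$ has size $s<2^{cn}$. Rescale it to lie within a factor $2^{cn}$ of $W$. Note that $W\le1$, with equality on models. Given $O$, write $Q$ as a sum of at most $s'=2s+1$ nonzero terms $gh$ by Lemma 1, and scale each so that $\max g=1$. Then $h\le2^{cn}$.

Put $\theta=2^{-cn}/s'$. Every model has a term with $gh\ge\theta$, and hence with $g\ge2^{-2cn}/s'$. Taking $i=\lceil\log_2(1/g)\rceil$, the model lies in the $O$-balanced rectangle

$$\{x: g(x)\ge2^{-i}\text{ and }h(x)\ge\theta\,2^{i-1}\}.$$

At most $s'(2cn+\log_2s'+2)$ such rectangles are needed.

Throughout each of them, $Q\ge\theta/2$, and so $W\ge2^{-2cn}/(2s')$. Their worlds therefore have at most $(2cn+\log_2(2s'))/w$ false ground clauses. A flawed world has a different false ground clause for each petal, since the clause must use a point of that petal. For small enough $c$ and large $n$, we thus obtain at most $2^{\varepsilon n}$ rectangles containing no $(q,\lceil\varepsilon n\rceil)$-flawed world. This holds for every $O$, contradicting the choice of $q$ and $\varepsilon$. □

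For many theories, Lemma 4 gives a test that can be applied by inspection. Call a set of at least two literals on $[n]$ a *minimal conflict* if no member of $\mathcal K_n$ satisfies it but each proper subset is satisfied by some member.

**Proposition 1** *Let $\mathcal K$ be a nonempty family in which every finite list of members is packed by a member. If $\mathcal K$ is coverable, then some rooting places each minimal conflict within a single part.*

*Proof.* The family is its own only component, so Lemma 4 applies to it. Nullary atoms are constant, so they cannot occur in a minimal conflict. If a minimal conflict met several parts, its literals in each part would be satisfied by some member. Combining these parts would give a member satisfying the whole conflict. □

For example, the models of $\mathtt{Smokes(x)}\wedge\mathtt{Friends(x,y)}\Rightarrow\mathtt{Smokes(y)}$ are closed under disjoint union. The set $\{\mathtt{Smokes}(a),\mathtt{Friends}(a,b),\neg\mathtt{Smokes}(b)\}$ is a minimal conflict whose atoms have no common argument. This clause therefore requires size $2^{\Omega(n)}$, whether it is hard or has a fixed positive weight. Summing over the values of `Smokes` gives size $O(2^nn^2)$, so the exponent in Theorems 2 and 3 cannot be improved in general. The same test gives exponential lower bounds for transitivity, for acyclicity (an infinite theory), and for three-colorability (a theory with hidden predicates).

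## Extensions and Discussion

Equality lets a theory say that there is at most one leader, or that each person has at most one spouse. Such families are not replicable, and class-part theories no longer suffice. For binary vocabularies, it is enough to add a bounded number of distinguished points and counting up to a fixed threshold.

**Theorem 4** *Let $T$ be a finite clausal theory with equality, without hidden predicates, and with all arities at most two. Clauses may have any number of variables. Either the models of $T$ on $[n]$ are the support of an SPN of size $n^{O(1)}$, or every such SPN has size $2^{\Omega(n)}$ and the conclusion of Theorem 3 holds for $T$.*

*Proof.* It suffices to construct polynomial-size SPNs when the family $\mathcal K$ of models is coverable. Let $k\ge2$ bound the number of variables in a clause. A world is a model if and only if all its restrictions to at most $k$ points are models. Recall that Lemmas 3 and 4 do not assume replicability.

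*Distinguishing points.* For a set $C$ of points, regard a model on $C\cup V$ as a world on $V$ *over $C$*. Atoms with arguments in $C$ become nullary or unary, and the binary predicates are unchanged. These worlds form a family $\mathcal K^C$. It is coverable, because a flaw for $\mathcal K^C$ becomes a flaw for $\mathcal K$ when $C$ is added to the core.

A *pattern* is a world over $C$ with at most $k$ points, up to renaming. There is a number $M$, depending only on $T$ and $|C|$, with the following property: if each pattern in a set has $M$ disjoint occurrences in the same member of $\mathcal K^C$, then the set is compatible. Indeed, there are finitely many incompatible sets of patterns, and each has a list that no member packs. If $\ell$ bounds the lengths of these lists, then $M=k\ell+1$ occurrences of each pattern would let us pack such a list greedily.

Now fix a model $G$ on a sufficiently large domain. Given $C$, take a maximal collection of disjoint occurrences of each pattern that does not have $M$ disjoint occurrences in $G$. Add all their points to $C$, obtaining $C^+$. The size of $C^+$ is bounded in terms of $|C|$. The patterns over $C$ that occur outside $C^+$ form a compatible set, so they lie in a component of $\mathcal K^C$.

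Let $C_0=\emptyset$ and $C_{u+1}=C_u^+$, and let $\mathcal P^u$ be the component obtained from $C_u$. Lemma 4 gives a rooting for each $\mathcal P^u$. If there are $\beta$ binary predicates, then among the indices $0,\dots,k3^\beta$ some $k+1$ have rootings that agree on all binary predicates. Call these indices *selected*, and use their common rooting below. Let $C=C_{k3^\beta+1}$. Its size is bounded by a constant $d$ depending only on $T$.

*A sufficient condition for being a model.* The *type* of a point outside $C$ is the list of values of its unary atoms over $C$. We use three kinds of *snapshot*, each taken on distinct points outside $C$ and recorded without the names of those points:

- a *census* records the types of at most $k$ points;
- a *star* records the type of a point $x$, and the values of the binary atoms with root $\{x\}$ that join it to each of at most $k-1$ other points;
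- a *pair* records the values of the binary atoms with root $\{x,y\}$.

Let $G'$ be a world on the same domain that agrees with $G$ on $C$, and all of whose snapshots occur in $G$. We claim that $G'$ is a model.

Let $U$ be a set of at most $k$ points. For some selected $u$, it is disjoint from $C_{u+1}\setminus C_u$. Put $V=U\setminus C_u$. If $V$ is empty, then $G'|U=G|U$. Otherwise, consider $G'$ as a world on $V$ over $C_u$, and fix one of its parts $S$. The values in this part are determined by the values on $C$ and one snapshot. The snapshot is a census if $S$ meets $C$, a star if $S$ is one point outside $C$, and a pair if $S$ is two points outside $C$.

That snapshot also occurs in $G$. Hence there is an injection $\pi$ on $V$, fixing $V\cap C$ and sending the other points outside $C$, that carries this part of $G'$ to an identical part of $G$ on $\pi(V)$. As $\pi(V)$ avoids $C_{u+1}$, the pattern of $G$ on it lies in $\mathcal P^u$. This holds for every $S$, so Lemma 4 places the pattern of $G'$ on $V$ in $\mathcal P^u$. Thus $G'|U$ is a model, which proves the claim.

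*The circuit.* Given $C$, the condition on $G'$ can be checked by reading each atom once, with a bounded amount of memory. First read the atoms on $C$. Then, for each other point $x$, read its type and the binary atoms with root $\{x\}$, grouped by their other argument. Finally, read the remaining atoms pair by pair. To determine the stars of $x$, it suffices to count up to $k$ how often each combination of values occurs among its groups. To determine the censuses, it suffices to count each type up to $k$. This ordered branching program of constant width gives an SPN of size $O(n^2)$.

Each model $G$ satisfies its own condition. A condition is specified by $C$, the values on $C$, the rooting and a set of snapshots, so only $O(n^d)$ conditions arise. The sum of their SPNs has support $\mathcal K_n$ and size $O(n^{d+2})$. □

Our upper bounds concern supports, and do not make exact weighted model counting tractable. Classes may overlap, in which case the SPN of Theorem 1 counts some worlds more than once. For example, the clause $\mathtt{R(x)}\vee\mathtt{S(x,y)}\vee\mathtt{S(u,v)}\vee\mathtt{T(v)}$ is a class-part theory with a row class and a column class. By inclusion-exclusion, counting its weighted models is as hard as counting for the conjunction of the two classes, which is #P-hard (Dalvi and Suciu 2012). Theorem 2 therefore describes the constraints that a compact SPN can guarantee, and leaves open which of them also admit compact deterministic circuits.

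The lower bounds rely on nonnegative weights, and do not cover circuits that use cancellation. We also have no classification for existential quantifiers, or for equality with predicates of arity three or more. In the latter setting, Proposition 1 still supplies lower bounds, and Theorem 2 still applies whenever the models form a replicable family.

## Conclusion

Class and part hierarchies were introduced as a sufficient condition for tractability. For equality-free clausal constraints and decomposable circuits with nonnegative weights, they are also necessary. Any such theory with subexponential circuits has a fixed first-order hierarchy and circuits of linear size, and all others require exponential size.

Directions for future work include extending Theorem 4 to all arities, handling existential rules, finding the corresponding classification for deterministic circuits, and replacing the exhaustive search in Corollary 1 by a practical compiler from clauses to hierarchies.
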